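# A TIGHT LOWER BOUND ON ADAPTIVE PROBING FOR BOX-CONSTRAINED SMOOTH QUADRATIC PROGRAMMING AND DENSE MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many coefficients of a smooth multi-valued quadratic program must be read to estimate its optimum within $\varepsilon n^2$, when its $n$ variables range over $\{0,\dots,c\}$. For $n$ above an absolute constant and $\varepsilon/c^2$ below an absolute constant, we prove that $\Omega(\min\{n^2,c^8/\varepsilon^4\})$ probes are necessary. The bound is unconditional, and it holds for randomized algorithms that choose each probe after seeing all earlier answers. For programs without covering constraints it is attained by one parallel round of probes. The same proof gives the tight bound $\Omega(\min\{n^2,\varepsilon^{-4}\})$ for estimating the maximum cut of a simple graph from its adjacency matrix. The best earlier bound for adaptive algorithms was cubic in $1/\varepsilon$. Our main tool is a fourth moment inequality for the likelihood ratio of a planted partition, valid for every probing strategy.

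**Mathematics Subject Classification.** 68Q17, 68W10, 68W25, 90C20.

**Keywords and phrases.** Smooth quadratic programming, additive approximation, query complexity, adaptivity, Max-Cut.

## 1. Introduction

A quadratic program in $n$ bounded integer variables is *smooth* when its quadratic coefficients are $O(1)$ and its linear coefficients are $O(n)$. Arora, Karger and Karpinski [3] introduced such programs, in 0/1 variables, to approximate dense instances of Max-Cut and other problems. Serna and Xhafa [12] considered the multi-valued version (Smooth MQP), motivated by high multiplicity scheduling, and proposed a parallel procedure with additive error $\varepsilon n^2$.

These procedures start from a random sample of the variables. Sampling suits the parallel setting because the positions to be inspected are fixed in advance and can be read at the same time. A sequential algorithm has more freedom, since it can direct each probe to the part of the instance that looks most informative so far. We ask how far sampling can be improved by using this freedom, for the least demanding task: estimating the optimal value.

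We show that for programs with box constraints only, the worst-case saving is at most a constant factor. If the variables range over $\{0,\dots,c\}$, $n$ is large and $\varepsilon/c^2$ is small, then the number of probes needed is

$$\Theta\big(\min\{n^2,\ c^8/\varepsilon^4\}\big),$$

with or without adaptivity. The lower bound also holds for positive instances with a single covering constraint and optimum $\Omega(n^2)$, which are among the instances for which an approximation scheme is proposed in [12]. It needs no complexity assumption. In particular, it bounds the product of time and processors of any parallel algorithm for the task.

Earlier work on this question concerns mostly Max-Cut. Goldreich, Goldwasser and Ron [8] showed that $\mathrm{poly}(1/\varepsilon)$ probes to the adjacency matrix suffice to estimate it within $\varepsilon n^2$. Alon, Fernandez de la Vega, Kannan and Karpinski [2] obtained a sample of $\tilde O(\varepsilon^{-4})$ vertices. The closest results to ours are those of Bei and Wu [4] and He [9]; see also Bender and Krauthgamer [5]. They reduce the sample to $O(\varepsilon^{-2})$ vertices and show that *non-adaptive* algorithms need $\Theta(\varepsilon^{-4})$ probes. For adaptive algorithms, [4] gives a lower bound of $\Omega(\varepsilon^{-2})$ and [9] gives one cubic in $1/\varepsilon$. We close the remaining gap, with no logarithmic loss. (Writing down a near-optimal cut is a different task, whose cost grows with $n$ [15].) Our proof also applies to the cut norm and to the least eigenvalue of a graph.

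The hard instances come from the standard planted partition model with two communities. We write its likelihood ratio as a sum over even subgraphs, as in the high temperature expansion used for spin glasses by Aizenman, Lebowitz and Ruelle [1]. For a fixed set of probes the terms of this sum are orthogonal, but adaptivity destroys the orthogonality. Nor can one argue that the algorithm never touches the planted structure, as is done for planted cliques [11], because here every probe touches it. Our new ingredient is a weighted sum of the fourth powers of all Fourier coefficients of the likelihood. The weights are updated after each probe so that the sum is a supermartingale, whatever the algorithm does.

Section 2 fixes the model and collects the known facts that we need. Section 3 proves the lower bound for Smooth MQP and the matching upper bound. Section 4 treats the three graph problems, and some open questions close the paper.

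## 2. Preliminaries and definitions

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\|\cdot\|$ for the spectral norm, and $S\triangle S'$ for symmetric difference. Graphs are simple, and $\mathrm{mc}(\Gamma)$ is the number of edges in a maximum cut of $\Gamma$.

We use the programs of [12] with the constants normalized. The range $c$ is kept as a parameter.

**Definition 2.1** (Smooth MQP). *An instance of range $c$, where $c$ is a positive integer, is a program*

$$\min\ \sum_{i,j}a_{ij}x_ix_j+\sum_i b_ix_i+a\qquad\text{s.t.}\quad Wx\ge d,\quad x_i\in\{0,\dots,c_i\}\ \ (1\le i\le n),$$

*with $|a_{ij}|\le 1$, $|b_i|\le n$, $c_i\le c$, the entries of $W$ in $[0,1]$, and $d\geq 0$. Its optimal value is denoted by $\mathrm{OPT}$. The instance is* box-constrained *if the covering constraints $Wx\ge d$ are absent, and* positive *if all coefficients are non-negative.*

**Definition 2.2** (probing algorithm). *A* probe *reads one coefficient $a_{ij}$ or $b_i$ or, for a graph, one entry of the adjacency matrix. All other data, all computation and all random bits are free. An algorithm is* non-adaptive *if it chooses its probes before seeing any answer. It* estimates *a quantity within $\eta$ if, on every input, its output is within $\eta$ of that quantity with probability at least $2/3$. Probes are counted in the worst case.*

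Algorithms may be adaptive unless we say otherwise. The next result is used only for upper bounds.

**Theorem 2.3.** [4, 9] *For $0<\varepsilon<1$, there is a non-adaptive algorithm that estimates the maximum cut of an $n$-vertex graph within $\varepsilon n^2$ using $O(\varepsilon^{-4})$ probes.*

We also need two textbook facts (see [14]).

**Lemma 2.4.** *(a) (Hoeffding) If $X_1,\dots,X_m$ are independent and centered, and each takes values in an interval of length 2, then*
$$\Pr\Big[\Big|\sum_i\alpha_iX_i\Big|>\theta\Big]\le 2\exp\Big(-\frac{\theta^2}{2\sum_i\alpha_i^2}\Big).$$

*(b) There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|N\|\le2\max_{p\in\mathcal N}|p^TNp|$ for every symmetric $k\times k$ matrix $N$.*

For a vector $\xi$ and a set $S$ of indices we put $\xi_S=\prod_{i\in S}\xi_i$.

**Definition 2.5** (planted distribution). *Let $k\ge2$ and $\lambda\in[-1,1]$. The distribution $P_\lambda$ assigns a sign $\sigma_e\in\{-1,1\}$ to each two-element subset $e$ of $[k]$. First a hidden vector $\xi\in\{-1,1\}^k$ is drawn uniformly. Given $\xi$, the signs are independent and $\sigma_e$ has mean $\lambda\xi_e$.*

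Under $P_0$ the signs are independent and uniform. Expectation under $P_0$ is denoted by $\mathbb E_0$.

## 3. Probing smooth multi-valued quadratic programs

Let $A$ be the adjacency matrix of a graph on $n$ vertices and let $B=2A-J$. We consider two programs over $x\in\{0,\dots,c\}^n$:

$$\text{(Box)}\quad \min\ x^TBx,\qquad\qquad \text{(Pos)}\quad \min\ x^TAx\ \ \text{ s.t. }\ \sum_ix_i\ge c\lceil n/2\rceil .$$

Both are smooth. The first is box-constrained and the second is positive. Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge3600^2$, $c\geq 1$ and $0<\varepsilon\le c^2/3600$. Every algorithm that estimates the optimum of (Box) within $\varepsilon n^2$ makes at least*
$$\kappa\min\{n^2,\ c^8/\varepsilon^4\}$$
*probes. The same holds for (Pos).*

We derive it from a statement about the planted distribution. For $k\ge2$ and a real $T\ge1$, define

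$$D=\min\{k,T\},\qquad \Lambda=1+\ln\max\{1,D^2/T\},\qquad R=\sqrt{T\Lambda}. \tag{1}$$

**Theorem 3.2.** *If an algorithm probes at most $T$ of the signs $\sigma_e$, then for every $\lambda\in[-1,1]$,*
$$\big|P_\lambda(\text{accept})-P_0(\text{accept})\big|\le\big(180\,\lambda^2R\big)^{3/2}.$$

We always have $\Lambda\le1+\ln T$. In our application $T$ is a fixed fraction of $k^2$, so $\Lambda$ is a constant.

The argument has three steps.

1. *Costs.* We give each set of vertices a cost that grows as pairs are probed. This step is combinatorial.
2. *Likelihood ratio.* We use the costs as discounts in a potential function, bound the fourth moment of the likelihood ratio, and obtain Theorem 3.2.
3. *Instances.* We expand the signs into a graph on $n$ vertices for which the optimum reveals whether a partition was planted.

### 3.1. Assigning costs to sets of vertices

Let $e_1,\dots,e_\tau$ be distinct pairs in $[k]$, with $\tau\le T$. Let $\deg_t(i)$ be the number of pairs among $e_1,\dots,e_t$ that contain $i$.

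When $e_t=\{i,j\}$ arrives, we add $\sqrt{\deg_t(j)/\deg_t(i)}$ to the *load* of $i$, and the reciprocal of this number to the load of $j$. Loads start at zero, and $\ell_t(i)$ is the load of $i$ after $t$ pairs. This rule is an online form of the Schur test that bounds the spectral radius of a graph with $T$ edges by $\sqrt{2T}$.

**Proposition 3.3.** *For all $i$ and $t$ we have $\ell_t(i)\le4R$.*

*Proof.* Let $j_1,\dots,j_m$ be the neighbors of $i$ in order of arrival, and let $\delta_r$ be the degree of $j_r$ just after $\{i,j_r\}$ arrives. Then $m\le D$ and $\delta_r\le D$. Since the $j_r$ are distinct, $\sum_r\delta_r\le2T$. The final load of $i$ is $\sum_r\sqrt{\delta_r/r}$.

The terms with $r\le T/D$ contribute at most $\sqrt D\cdot2\sqrt{T/D}=2\sqrt T$. By the Cauchy–Schwarz inequality, the others contribute at most

$$\Big(2T\sum_{T/D<r\le D}\frac1r\Big)^{1/2}\le\sqrt{2T\Lambda}.$$

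The total is at most $(2+\sqrt2)R$. □

For $S\subseteq[k]$, let $m_t(S)$ be the number of pairs among $e_1,\dots,e_t$ that lie inside $S$. The *cost* of $S$ at time $t$ is

$$K_t(S)=\sum_{i\in S}\ell_t(i)+\sqrt T\,\frac{m_t(S)}{|S|}+\frac{t\,(|S|+2)}{\sqrt T}, \tag{2}$$

where the middle term is zero for $S=\emptyset$. It depends only on $e_1,\dots,e_t$. Put $\gamma_t(S)=K_t(S)-K_{t-1}(S)$.

**Proposition 3.4.** *For every $S\subseteq[k]$ and $1\le t\le\tau$:*

*(a) $K_0(S)=0$ and $K_t(\emptyset)\le2R$;*

*(b) $\gamma_t(S)\ge2/\sqrt T$ and $\gamma_t(S)\,\gamma_t(S\triangle e_t)\ge1$;*

*(c) $|K_t(S)-K_t(S\triangle e_t)|\le12R$.*

*Proof.* Part (a) follows from $t\le T$.

(b) All three terms of (2) are non-decreasing in $t$, and the last grows by $(|S|+2)/\sqrt T$ at each step. This gives the first inequality. For the second, let $e_t=\{i,j\}$ and $S'=S\triangle e_t$. Up to exchanging $S$ and $S'$, there are two cases.

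- If $S\cap e_t=\{i\}$, then $S'\cap e_t=\{j\}$. So $\gamma_t(S)$ and $\gamma_t(S')$ are at least the increments of the loads of $i$ and $j$, whose product is 1.
- If $e_t\subseteq S$, the middle term gives $\gamma_t(S)\ge\sqrt T/|S|$. Since $|S'|=|S|-2$, the last term gives $\gamma_t(S')\ge|S|/\sqrt T$.

(c) It suffices to show that adding one vertex to a set $S$ of size $s$ changes $K_t$ by at most $6R$. The first term of (2) changes by at most $4R$, by Proposition 3.3. The last changes by $t/\sqrt T\le R$.

The middle term does not change if $s=0$. Otherwise, suppose that $r$ of the first $t$ pairs join the new vertex to $S$. The ratio $m_t(S)/|S|$ changes by

$$\frac r{s+1}-\frac{m_t(S)}{s(s+1)}.$$

The pairs are distinct, so $0\le r\le s$ and $m_t(S)\le\binom s2$. The change therefore lies in $[-\frac12,1]$, and the middle term changes by at most $\sqrt T\le R$. □

### 3.2. Bounding the likelihood ratio

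The difference of probabilities in Theorem 3.2 is an average over the random bits of the algorithm, so we may take the algorithm to be deterministic. We may also assume that it never repeats a probe and, by padding, that it makes exactly $\tau=\min\{\lfloor T\rfloor,\binom k2\}$ probes $e_1,\dots,e_\tau$.

Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ answers. The pair $e_t$, and hence the function $K_t$, is $\mathcal F_{t-1}$-measurable. Under $P_0$ the sign $\sigma_{e_t}$ is uniform and independent of $\mathcal F_{t-1}$.

Fix a *complex* number $z$. For $S\subseteq[k]$ define

$$u_t(S)=2^{-k}\sum_{\xi\in\{-1,1\}^k}\xi_S\prod_{r=1}^t\big(1+z\,\sigma_{e_r}\xi_{e_r}\big),\qquad L(z)=u_\tau(\emptyset).$$

Then $u_0(\emptyset)=1$, $u_0(S)=0$ for $S\ne\emptyset$, and

$$u_t(S)=u_{t-1}(S)+z\,\sigma_{e_t}\,u_{t-1}(S\triangle e_t). \tag{3}$$

In particular $\mathbb E_0L(z)=1$. For $\lambda\in[-1,1]$, a given sequence of answers has probability $2^{-\tau}L(\lambda)$ under $P_\lambda$. Thus $L(\lambda)$ is the likelihood ratio of what the algorithm sees.

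**Proposition 3.5.** *If $|z|^2\le1/(180R)$, then $\mathbb E_0|L(z)|^4\le e^{1/9}$.*

*Proof.* Define

$$w_t(S)=\exp\Big(-\frac{K_t(S)}{18R}\Big),\qquad \Phi_t=\sum_{S\subseteq[k]}w_t(S)\,|u_t(S)|^4 .$$

We show that $\Phi_t$ is a supermartingale under $P_0$. Fix $t\geq 1$ and abbreviate $S'=S\triangle e_t$ and $v_S=|u_{t-1}(S)|$.

For complex numbers $\alpha,\beta$ and a uniform sign $\sigma$,

$$\mathbb E|\alpha+\sigma\beta|^4=(|\alpha|^2+|\beta|^2)^2+4\big(\mathrm{Re}\,\alpha\bar\beta\big)^2\le|\alpha|^4+6|\alpha|^2|\beta|^2+|\beta|^4 .$$

By Proposition 3.4(b), we have $2v_S^2v_{S'}^2\le\gamma_t(S)v_S^4+\gamma_t(S')v_{S'}^4$. Applying these two inequalities to (3) gives

$$\mathbb E_0\big[\,|u_t(S)|^4\mid\mathcal F_{t-1}\big]\le v_S^4+3|z|^2\big(\gamma_t(S)v_S^4+\gamma_t(S')v_{S'}^4\big)+|z|^4v_{S'}^4 .$$

Multiply by $w_t(S)$, which is $\mathcal F_{t-1}$-measurable, and sum over $S$. The map $S\mapsto S'$ is an involution, so the coefficient of $v_S^4$ in the resulting sum is

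$$w_t(S)+3|z|^2\gamma_t(S)\big(w_t(S)+w_t(S')\big)+|z|^4w_t(S'). \tag{4}$$

By Proposition 3.4(c), $w_t(S')\le e^{2/3}w_t(S)\le2w_t(S)$. Since $|z|^2\le1/\sqrt T$, Proposition 3.4(b) also gives $2|z|^4\le|z|^2\gamma_t(S)$. Hence (4) is at most

$$w_t(S)\big(1+10|z|^2\gamma_t(S)\big)\le w_t(S)\exp\Big(\frac{\gamma_t(S)}{18R}\Big)=w_{t-1}(S).$$

This proves $\mathbb E_0[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}$, and so $\mathbb E_0\Phi_\tau\le\Phi_0=1$. Keeping only the term $S=\emptyset$ and using Proposition 3.4(a), we get $\Phi_\tau\ge e^{-1/9}|L(z)|^4$. The claim follows. □

*Proof of Theorem 3.2.* Let $\rho=(180R)^{-1/2}$. We must bound the difference of probabilities by $(|\lambda|/\rho)^3$, which is trivial for $|\lambda|>\rho$. For $|z|\le\rho$, Proposition 3.5 gives

$$\mathbb E_0|L(z)-1|^2=\mathbb E_0|L(z)|^2-1\le e^{1/18}-1<1. \tag{5}$$

Let $I$ be the indicator of acceptance and let $g(z)=\mathbb E_0[I\cdot(L(z)-1)]$. This is a polynomial in $z$, and $g(\lambda)=P_\lambda(\text{accept})-P_0(\text{accept})$. By (5), $|g(z)|\le1$ for $|z|\le\rho$.

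Expanding the product that defines $L$ yields

$$L(z)=\sum_Hz^{|H|}\prod_{e\in H}\sigma_e, \tag{6}$$

where $H$ ranges over the subsets of $\{e_1,\dots,e_\tau\}$ in which every vertex has even degree. A non-empty such set contains a cycle and so has at least three pairs. Therefore $g(z)/z^3$ is a polynomial. Its modulus is at most $\rho^{-3}$ on the circle $|z|=\rho$, and by the maximum principle also inside it. □

**Remark 3.6.** The order $|\lambda|^3T^{3/4}$ in Theorem 3.2 is attained when $3\le T\le\binom k2$ and $\lambda^4T$ is below a small constant. Probe all pairs among $s$ vertices, with $s$ maximal subject to $\binom s2\le T$. By (6), $L(\lambda)-1=\lambda^3X+Y$, where $X$ is the signed triangle count (a statistic used in [7]) and $Y$ collects the terms with $|H|\ge4$.

For these fixed probes the terms of (6) are orthogonal. So (5), applied with $s$ vertices and $\binom s2$ probes, gives $\|Y\|_2=O(\lambda^4T)$. Bonami's inequality $\|X\|_4\le3^{3/2}\|X\|_2$ (see [10]) and Hölder's inequality give $\mathbb E_0|X|\ge\|X\|_2/27=\Omega(T^{3/4})$. The best test therefore separates the two distributions by $\frac12\mathbb E_0|L(\lambda)-1|=\Omega(|\lambda|^3T^{3/4})$.

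### 3.3. From the planted distribution to smooth MQP

Let $n\ge3600^2$ and $0<\delta\le1/3600$, and set

$$k=\min\{n,\lfloor\delta^{-2}\rfloor\},\qquad\lambda=1800/\sqrt k .$$

Then $k\geq 3600^2$ and $1800\,\delta\le\lambda\le\frac12$. For $\mu\in\{0,\lambda\}$, call an $n$-vertex graph *$\mu$-typical* if there is $\zeta\in\{-1,1\}^n$ such that its matrix $B=2A-J$ satisfies

$$\|B+\mu\zeta\zeta^T\|\le\frac{\lambda n}{100}\qquad\text{and}\qquad(\mathbf 1^T\zeta)^2\le\frac{\lambda n^2}{100}. \tag{7}$$

For such a graph,

$$\big|p^TBp+\mu(\zeta^Tp)^2\big|\le\frac{\lambda n^2}{100}\qquad\text{for all }p\in[-1,1]^n. \tag{8}$$

**Proposition 3.7.** *Let $F$ be a real function on $n$-vertex graphs such that $F(\Gamma_0)-F(\Gamma_1)\ge\lambda/10$ whenever $\Gamma_0$ is $0$-typical and $\Gamma_1$ is $\lambda$-typical. Every algorithm that estimates $F$ within $\delta$ on these graphs makes at least $\kappa\min\{n^2,\delta^{-4}\}$ probes, where $\kappa>0$ is an absolute constant.*

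*Proof.* Draw the signs from $P_{-\mu}$ on $k$ vertices. Let $Z$ be the symmetric $k\times k$ matrix with off-diagonal entries $\sigma_e$ and diagonal entries $-1$.

Fix a partition of $[n]$ into $k$ classes of size at most $2n/k$, and let $\Pi$ be its $n\times k$ incidence matrix. Put $B=\Pi Z\Pi^T$ and $\zeta=\Pi\xi$. Then $A=(B+J)/2$ is the adjacency matrix of a simple graph. A probe to $A$ or $B$ can be answered by probing at most one sign.

We first check that this graph is $\mu$-typical with probability at least $0.99$. Condition on $\xi$ and let $N$ be the off-diagonal part of $Z+\mu\xi\xi^T$. Its entries above the diagonal satisfy the hypotheses of Lemma 2.4(a). For a unit vector $p$ we have $\sum_{i<j}(2p_ip_j)^2\le2$, and hence

$$\Pr\big[\,|p^TNp|>4\sqrt k\,\big]\le2e^{-4k}.$$

By Lemma 2.4(b), $\|N\|\le8\sqrt k$ except with probability $2\cdot9^ke^{-4k}\le2e^{-k}$. The diagonal entries of $Z+\mu\xi\xi^T$ equal $\mu-1$. Outside the exceptional event, therefore,

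$$\|B+\mu\zeta\zeta^T\|\le\|\Pi\|^2\,(8\sqrt k+1)\le\frac{18n}{\sqrt k}=\frac{\lambda n}{100}.$$

Moreover $\mathbb E(\mathbf 1^T\zeta)^2\le2n^2/k$. By Markov's inequality, the second condition in (7) fails with probability at most $200/(\lambda k)$. The two failure probabilities add up to less than $0.01$.

Since $\delta<\lambda/20$, comparing the estimate of $F$ with a fixed threshold identifies $\mu$ with probability at least $0.99\cdot\frac23=0.66$, for each of the two values of $\mu$. We obtain a test whose acceptance probabilities under $P_0$ and $P_{-\lambda}$ differ by at least $0.32$.

Suppose that it makes at most $T=\kappa_0k^2$ probes, where $0<\kappa_0<1$. It must make at least one, so $T\ge1$. In (1) we have $\Lambda\le1+\ln(1/\kappa_0)$, and Theorem 3.2 gives

$$0.32\le\Big(180\cdot1800^2\sqrt{\kappa_0\big(1+\ln(1/\kappa_0)\big)}\Big)^{3/2}.$$

This is false for a sufficiently small absolute constant $\kappa_0$. As $k\ge\frac12\min\{n,\delta^{-2}\}$, we may take $\kappa=\kappa_0/4$. □

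*Proof of Theorem 3.1.* We apply Proposition 3.7 with $\delta=\varepsilon/c^2$ and $F=\mathrm{OPT}/(c^2n^2)$. Write $p=x/c\in[0,1]^n$ and $h=\lceil n/2\rceil$.

For a $0$-typical graph, (8) gives $p^TBp\ge-0.01\lambda n^2$ for every $p$. For a $\lambda$-typical graph, let $p^*$ be the indicator vector of $h$ coordinates on which $\zeta$ is constant. Then (8) gives $(p^*)^TBp^*\le-0.24\lambda n^2$. So for (Box) the values of $F$ are separated by at least $0.23\lambda$.

For (Pos) we use the identity

$$2p^TAp=(\mathbf 1^Tp)^2+p^TBp. \tag{9}$$

For a $0$-typical graph, this is at least $h^2-0.01\lambda n^2$ at every feasible point. For a $\lambda$-typical graph, the point $x=cp^*$ is feasible and gives at most $h^2-0.24\lambda n^2$. The values of $F$ are separated by at least $0.115\lambda$. □

The bound extends to relative error on instances with a large optimum.

**Corollary 3.8.** *Let $n\ge3600^2$, $c\geq1$ and $0<\varepsilon\le1/3600$. Approximating the optimum of (Pos) within a factor $1+\varepsilon$, with probability at least $2/3$, takes at least $\kappa\min\{n^2,\varepsilon^{-4}\}$ probes. This holds even under the promise $\mathrm{OPT}\ge c^2n^2/20$.*

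*Proof.* Take $\delta=\varepsilon$. For $p\ge0$ we have $|\zeta^Tp|\le\mathbf 1^Tp$. By (8) and (9), every feasible point of a typical graph of either kind satisfies

$$2p^TAp\ge(1-\lambda)h^2-0.01\lambda n^2\ge n^2/10 .$$

So typical graphs keep the promise. Since $\mathrm{OPT}\le c^2n^2$, the algorithm estimates $F=\mathrm{OPT}/(c^2n^2)$ within $\varepsilon$ on them, and Proposition 3.7 applies. □

### 3.4. The matching upper bound

For box-constrained programs, a routine reduction to Theorem 2.3 shows that Theorem 3.1 is tight. The statement concerns the number of probes, and not the time spent on processing the answers.

**Proposition 3.9.** *For $0<\varepsilon\le c^2$, the optimum of a box-constrained Smooth MQP instance of range $c$ can be estimated within $\varepsilon n^2$ by $O(\min\{n^2,c^8/\varepsilon^4\})$ non-adaptive probes.*

*Proof.* Let $\delta=\varepsilon/c^2$ and let $C$ be a large constant. If $n\le C/\delta^2$, read the whole instance. Assume now that $n>C/\delta^2$.

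Deleting the terms $a_{ii}x_i^2$ changes the objective by at most $c^2n$ and makes it multilinear, so that its minimum is attained at a corner of the box. Hence $|\mathrm{OPT}-a-c^2\min f|\le c^2n$, where

$$f(y)=\sum_{i\ne j}a'_{ij}y_iy_j+\sum_ib'_iy_i,\qquad y\in\{0,1\}^n,$$

with $a'_{ij}=a_{ij}c_ic_j/c^2$ and $b'_i=b_ic_i/c^2$.

Next we remove the linear terms. For $s,s'\in\{-1,1\}^n$ put $y=(s+s')/2$ and

$$\tilde f(s,s')=\sum_{i\ne j}a'_{ij}y_iy_j+\frac{\mathbf 1^Ts'}n\sum_ib'_iy_i+3\big(n^2-(\mathbf 1^Ts')^2\big).$$

This function is even, so in minimizing it we may assume that $s'$ has $r\le n/2$ negative entries. Changing them to $+1$ one at a time increases the first two terms by at most $5rn$ in total. It decreases the last term by $12r(n-r)\ge6rn$. So the minimum is attained with $s'=\mathbf 1$, and $\min\tilde f=\min f$.

With $v=(s,s')$ we can write $\tilde f=3n^2+v^TMv+O(n)$, where $M$ is symmetric with zero diagonal. Each entry of $M$ has modulus at most 4 and depends on at most four coefficients, at known positions.

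Form a random graph $\Gamma$ on $[2n]\times\{-1,1\}$ by joining distinct vertices $(i,\alpha)$ and $(j,\beta)$ independently with probability $\frac12(1+\alpha\beta M_{ij}/4)$. The cut given by a sign vector $q$ has expected size

$$2n^2-\tfrac18(\mathbf 1^Tq)^2-\tfrac18v^TMv,\qquad\text{where }v_i=\tfrac12(q_{i,1}-q_{i,-1}).$$

By multilinearity, $v^TMv$ attains its minimum over $[-1,1]^{2n}$ at a sign vector, and the corresponding $q$ has $\mathbf 1^Tq=0$. By Lemma 2.4(a) and a union bound, with probability at least $0.99$ all cuts are within $O(n^{3/2})$ of their expected sizes. In that case

$$\min f=19n^2-8\,\mathrm{mc}(\Gamma)+O(n^{3/2}).$$

Apply Theorem 2.3 to $\Gamma$ with accuracy $\delta/256$, and take the median of a constant number of runs to get success probability $0.9$. Only the probed pairs of $\Gamma$ need to be generated, which takes $O(\delta^{-4})$ non-adaptive probes to the program. The resulting error in $\mathrm{OPT}$ is at most $c^2(\delta n^2/2+O(n^{3/2}))$. This is at most $\varepsilon n^2$ if $C$ is large enough. □

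## 4. Applications

Proposition 3.7 applies to any graph parameter that separates the two kinds of typical graphs. We describe three such parameters and then state the bounds. Throughout, $A$ is the adjacency matrix of an $n$-vertex graph and $B=2A-J$.

### Maximum cut

A vector $s\in\{-1,1\}^n$ defines a cut with $\mathrm{cut}(s)=\frac14(\mathbf 1^TA\mathbf 1-s^TAs)$ edges. Equivalently,

$$8\,\mathrm{cut}(s)=n^2-(\mathbf 1^Ts)^2+\mathbf 1^TB\mathbf 1-s^TBs. \tag{10}$$

### Cut norm

The cut norm of $B$ is $\|B\|_\square=\max|p^TBq|$, taken over $p,q\in\{0,1\}^n$. It measures how far the graph is from being quasirandom with density $1/2$.

### Least eigenvalue

Bhattacharjee, Dexter, Drineas, Musco and Ray [6] studied the estimation, within $\varepsilon n$, of the eigenvalues of a symmetric matrix with entries in $[-1,1]$. Swartworth and Woodruff [13] showed that a random principal submatrix of order $\tilde O(\varepsilon^{-2})$ suffices. This amounts to $\tilde O(\varepsilon^{-4})$ non-adaptive probes.

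### 4.1. Lower bound results

**Theorem 4.1.** *Let $n\ge3600^2$ and $0<\varepsilon\le1/3600$. The number of probes needed to estimate the maximum cut of an $n$-vertex simple graph within $\varepsilon n^2$ is $\Theta(\min\{n^2,\varepsilon^{-4}\})$, for both adaptive and non-adaptive algorithms.*

*Proof.* The upper bound follows from Theorem 2.3 or from reading the whole graph. For the lower bound take $\delta=\varepsilon$.

For a $0$-typical graph, (8) and (10) give $8\,\mathrm{mc}\le n^2+0.02\lambda n^2$. For a $\lambda$-typical graph, (7), (8) and (10) give

$$8\,\mathrm{cut}(\zeta)\ge n^2-(1+\lambda)(\mathbf 1^T\zeta)^2+\lambda n^2-0.02\lambda n^2\ge n^2+0.96\lambda n^2 .$$

Since $0.94/8>1/10$, Proposition 3.7 applies to $F=-\mathrm{mc}/n^2$. □

**Theorem 4.2.** *For the same $n$ and $\varepsilon$, each of the following tasks takes at least $\kappa\min\{n^2,\varepsilon^{-4}\}$ probes:*

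*(a) estimating $\|B\|_\square$ within $\varepsilon n^2$;*

*(b) estimating the least eigenvalue of $A$ within $\varepsilon n$.*

*Proof.* Again take $\delta=\varepsilon$.

(a) A $0$-typical graph has $\|B\|_\square\le n\|B\|\le0.01\lambda n^2$. For a $\lambda$-typical graph, the vector $p^*$ from the proof of Theorem 3.1 gives $\|B\|_\square\ge0.24\lambda n^2$. Apply Proposition 3.7 to $F=-\|B\|_\square/n^2$.

(b) The matrix $J$ is positive semidefinite. So for a $0$-typical graph, the least eigenvalue of $A=(J+B)/2$ is at least $-0.005\lambda n$. For a $\lambda$-typical graph it is at most

$$\frac{\zeta^TA\zeta}n=\frac{(\mathbf 1^T\zeta)^2+\zeta^TB\zeta}{2n}\le-0.49\lambda n .$$

Apply Proposition 3.7 to the least eigenvalue divided by $n$. □

For $n\ge\varepsilon^{-2}$, part (b) shows that the number of entries read in [13] is optimal up to logarithmic factors among all algorithms, including adaptive ones.

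## Open questions

The factor $\Lambda$ in Theorem 3.2 is a constant in our applications, but it is logarithmic when $k$ is polynomially larger than $\sqrt T$. We do not know whether it can be removed in that range.

Our hard objectives are indefinite, whereas the scheduling problems in [12] can be modelled by convex programs. The proof therefore says nothing about those problems, and it leaves open the number of probes needed for convex smooth programs.

Finally, Proposition 3.9 covers only box constraints. It would be interesting to know for which systems of covering constraints $O(c^8/\varepsilon^4)$ probes to the objective still suffice.
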